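\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ad}{ad}

\title{A Converse Noether Theorem\\ for Generic Control Systems with Arbitrary Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a well-chosen cost can give an optimal control problem
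conservation laws that do not come from the symmetries of its control system.
Consider a smooth autonomous system with $m$ controls and $n\ge m+2$ states,
generic among those invariant under a free action of a Lie group of dimension
at most $n-m-1$. We prove that, for \emph{every} smooth Lagrangian, invariant
or not, each first integral of the regular extremals that is differentially
algebraic in the multipliers is, locally on a dense open set, a function of the
Noether integrals given by quasi-invariance. For generic invariant
control-affine systems we prove the same for every autonomous, invariant,
strictly convex quadratic cost, under conditions on the dimensions that are
sharp when the group is trivial. In particular, no sub-Riemannian metric on a
generic distribution of rank $2\le m\le n-2$, $n\ge5$, has a first integral
polynomial in the momenta and independent of the Hamiltonian.
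\end{abstract}


\section{Introduction}

For the classical variational problem
\begin{equation*}
\int_a^b L\left(t,x(t),\dot x(t)\right)dt\longrightarrow\min ,
\end{equation*}
Noether \cite{Noether} showed both that invariance produces conservation laws
and that conservation laws produce invariance. The second assertion uses
velocity-dependent transformations, which are computed from the first integral
itself (see \cite[Ch.~5]{Olver}, \cite{Anco}, and \cite{LSZ} for problems with
constraints). It therefore does not tell us which first integrals a given
problem has. Those coming from transformations of time and state need not be
all of them, as the Kepler problem shows.

In optimal control the direct assertion is due to van der Schaft \cite{vdS}
and Sussmann \cite{Sussmann}, among others. Torres \cite{Torres} proved it for
\emph{quasi-invariant} problems, where the Lagrangian is preserved only up to
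an exact differential and to first order in the parameters. His paper is our
starting point. A control system is usually given together with a group of
symmetries, while the cost is ours to choose. Torres's theorem yields a first
integral for each symmetry of the system under which the chosen cost is
quasi-invariant. Can some choice of cost yield others?

The closest nonexistence results that we know take the cost to be generic.
Kruglikov and Matveev \cite{KM} proved that a generic Riemannian metric has no
nontrivial local first integral polynomial in the momenta. Jean, Maslovskaya
and Zelenko \cite{JMZ} excluded quadratic integrals for a generic
sub-Riemannian metric on a fixed distribution. Kruglikov, Vollmer and
Lukes-Gerakopoulos \cite{KVL} excluded additional integrals of low degree on
certain Carnot groups, and suggested that generic sub-Riemannian structures are
not integrable. Perturbing the cost gives no information about a prescribed
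cost. One theorem of \cite{JMZ} does hold for all metrics on a generic
distribution, but it concerns projective and affine equivalence.

Here only the control system is generic. We consider the regular extremals,
and first integrals that are differentially algebraic in the multipliers, with
arbitrary smooth dependence on the other variables. For nonlinear systems with
$n\ge m+2$, whose group has dimension at most $n-m-1$, we show that the Noether
integrals locally generate all such first integrals, whatever the smooth
Lagrangian may be (Theorem~\ref{th:main}). For control-affine systems, under
conditions on the dimensions, we obtain the same conclusion for every
autonomous invariant strictly convex quadratic cost (Theorem~\ref{th:affine}).
Both results hold on a dense open set. Bang-bang extremals, and non-quadratic
costs for control-affine systems, are not treated.

Both theorems follow from a divisibility property (Theorem~\ref{th:fund}),
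which is a local analogue of Poincar\'e's resonance obstruction to first
integrals (see \cite{Kozlov}). We cannot perturb the system, because the cost
and the first integral might not survive the perturbation. We use derivations
of the differential field of the data instead, and these do extend. The idea of
linearizing equations with differentially transcendental coefficients appears,
for another purpose, in \cite{DF}. Our main tools are K\"ahler differentials
\cite{Johnson} and Gabber's involutivity theorem \cite{Gabber} (see
\cite{Malgrange} for involutivity in nonlinear systems).


\section{The Maximum Principle}

Let $Y\subseteq\R^k$ and $\Omega\subseteq\R^m$ be open, $m\ge1$, and let $G$ be
a Lie group of dimension $r\ge0$. The state is $x=(y,g)\in Y\times G$, and
$n=k+r$. This is the local model of a free action. We use the frame
$E_1,\dots,E_n$ formed by $\partial/\partial y_1,\dots,\partial/\partial y_k$
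and a basis of left-invariant vector fields on $G$. Problem $(P)$ is
\begin{equation*}
\int_a^b L\left(t,x(t),u(t)\right)dt\longrightarrow\min ,\qquad
\dot x=\varphi(x,u)=\sum_{a=1}^n\varphi_a(y,u)E_a ,\qquad u\in\Omega ,
\end{equation*}
with $L$ and $\varphi_a$ of class $C^\infty$. The control system is invariant
under time translations and left translations of $G$. Their generators are
$X_0=\partial/\partial t$ and a basis $X_1,\dots,X_r$ of right-invariant
fields. No invariance is required of $L$.

By the maximum principle \cite{PMP}, a minimizer has nonzero multipliers
$(\psi_0,\psi(\cdot))$, $\psi_0\le0$, that satisfy the Hamiltonian system of
\begin{equation*}
H=\psi_0L+\langle\psi,\varphi\rangle ,
\end{equation*}
and its control maximizes $H$. Since $\Omega$ is open, $H_u=0$. We take
$\psi_0=-1$ throughout; the abnormal extremals are obtained by putting $L=0$.
We write $\psi_a=\langle\psi,E_a\rangle$ and $p=(\psi_1,\dots,\psi_k)$.

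\begin{definition}
The \emph{regular set} $\Z$ consists of the points $(t,x,u,\psi)$ at which
$H_u=0$, $\det H_{uu}\ne0$ and $\operatorname{rank}\varphi_u=m$.
\end{definition}

The set $\Z$ is a manifold with local coordinates $(t,x,\psi)$, which we call
\emph{phase coordinates}. Derivatives with respect to $\psi_a$ or $p$ of
functions on $\Z$ are always taken in these coordinates. Thus
$\partial H/\partial\psi_a=\varphi_a$. The \emph{regular extremals} are the
integral curves in $\Z$ of
\begin{equation*}
V=\frac{\partial}{\partial t}+\{\,\cdot\,,H\} ,
\end{equation*}
where $\{\cdot,\cdot\}$ is the canonical Poisson bracket, with
$\{y_j,\psi_j\}=1$. A \emph{first integral} is a smooth function $C$ on an open
set $O\subseteq\Z$ such that $VC=0$. The set $O$ may be as small as we like.

Put $J_0=-H$ and $J_a=\langle\psi,X_a\rangle$ for $a=1,\dots,r$. The $X_a$
commute with $\varphi(\cdot,u)$, so the Hamiltonian system gives
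\begin{equation}\label{eq:VJ}
VJ_a=X_aL ,\qquad a=0,\dots,r ,
\end{equation}
where $u$ is held fixed on the right. This implies the following case of
\cite[Theorem~5.1]{Torres}.

\begin{proposition}\label{pr:noether}
Suppose that constants $c_0,\dots,c_r$ and a function $F(t,x)$ satisfy
\begin{equation}\label{eq:quasi}
\sum_{a=0}^r c_aX_aL=\frac{\partial F}{\partial t}+\langle d_xF,\varphi\rangle
\end{equation}
on an open set of points $(t,x,u)$. Then $N=\sum_a c_aJ_a-F$ is a first
integral over that set.
\end{proposition}

Equation \eqref{eq:quasi} says that $(P)$ is quasi-invariant there, in the
sense of \cite{Torres}, under the flow of $\sum_a c_aX_a$, with gauge term
$sF$. We call $N$ a \emph{Noether integral}.


\section{The Genericity and Closed-Form Definitions}

A \emph{differential polynomial} in a tuple of functions is a polynomial, with
constant coefficients, in these functions and their partial derivatives. We use
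the elementary theory of differential algebraic dependence and differential
transcendence degree \cite[Ch.~II]{Kolchin}.

\begin{definition}
A finite tuple of smooth functions of $z$ is \emph{free} if no nonzero
differential polynomial in it with integer coefficients vanishes on a nonempty
open set. A point at which none of these polynomials vanishes is called a
\emph{generic point}.
\end{definition}

\begin{lemma}\label{le:free}
Free tuples form a residual set in the $C^\infty$ topology. The generic points
of a free tuple are dense. At each of them the Taylor series of the tuple are
differentially independent over $\R(z)$. In particular, a nonzero differential
polynomial with real coefficients in a free tuple is nonzero on a dense open
set.
\end{lemma}

\begin{proof}
For a nonzero integer polynomial and a point with rational coordinates, the
tuples for which the polynomial does not vanish at the point form a dense open
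set. There are countably many such pairs, which gives the first claim. The
second is Baire's theorem. At a generic point the Taylor series are
differentially independent over $\Q$. They remain so over $\R(z)$, because this
field is differentially algebraic over $\Q$. The last claim follows, since the
polynomial has a nonzero Taylor series at a dense set of points.
\end{proof}

\begin{example}\label{ex:free}
Assign distinct primes $P(a,\alpha)$ to the pairs formed by an index $a$ and a
multi-index $\alpha$. Any finite number of the entire functions
\begin{equation*}
\sum_\alpha e^{-\sqrt{P(a,\alpha)}}\,\frac{(z-z_0)^\alpha}{\alpha!},
\qquad a=1,2,\dots,
\end{equation*}
form a free tuple with generic point $z_0$. Indeed, their derivatives at $z_0$
are algebraically independent by the Lindemann--Weierstrass theorem.
\end{example}

We consider two classes of problems. For each we fix a chart $(w,z,\mu)$ on
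$\Z$, where $w$ consists of $t$ and local coordinates on $G$.

\begin{description}
\item[(I) Nonlinear systems.] The tuple $(\varphi_1,\dots,\varphi_n)$ of
functions of $z=(y,u)$ is free, and $L$ is arbitrary. We put
$\mu=(\psi_{m+1},\dots,\psi_n)$. The projection of $\Z$ to $(t,x,u)$ is a
submersion, so $\partial(\varphi_1,\dots,\varphi_m)/\partial u$ is invertible
on a dense open subset of $\Z$, to which we restrict. There $H_u=0$ expresses
$\psi_1,\dots,\psi_m$ as affine functions of $\mu$ with coefficients depending
on $(w,z)$. Note that $\partial/\partial\mu_i$ is taken with $u$ fixed, and so
differs from $\partial/\partial\psi_{m+i}$.
\item[(II) Control-affine systems.] Here
\begin{equation}\label{eq:affine}
\varphi=f_0+\sum_{i=1}^m u_if_i ,\qquad
L=\tfrac12u^TR(y)u+\ell(y)^Tu+\ell_0(y) ,\qquad \Omega=\R^m ,
\end{equation}
with $f_i=\sum_af_{ia}(y)E_a$ and $R$ positive definite. We put $z=y$ and
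$\mu=\psi$. On $\Z$ the control is affine in $\psi$, and $H$ is quadratic in
$\psi$.
\end{description}

A function of one variable is \emph{differentially algebraic} if it annihilates
a nonzero differential polynomial with real coefficients.

\begin{definition}\label{d:closed}
A first integral $C$ has \emph{closed form} if its restriction to each
coordinate line of each $\mu_i$ is differentially algebraic near every point.
The equation may depend on the line and on the point.
\end{definition}

\begin{remark}
The class includes the expressions built from $\psi$ by algebraic operations,
exponentials, logarithms, and trigonometric or elliptic functions and their
inverses. The coefficients may be arbitrary smooth functions of $(t,x,u)$ in
case (I), and of $(t,x)$ in case (II). In case (I) it contains all the smooth
first integrals provided by \cite{Torres}, including those of control-dependent
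transformations, because they are affine in $\psi$.
\end{remark}

\begin{lemma}\label{le:baire}
Let $C$ have closed form on $O$. There is a dense open set $O'\subseteq O$ such
that, near each point of $O'$ and for each $i$, the functions
$\partial^jC/\partial\mu_i^j$, $j\ge0$, satisfy a nontrivial polynomial
identity with integer coefficients.
\end{lemma}

\begin{proof}
Fix $i$. Let $Q_l$ be the Wronskian, with respect to $\mu_i$, of all monomials
of degree at most $l$ in $C,\dots,\partial^lC/\partial\mu_i^l$. As a formal
differential polynomial it has integer coefficients. It is nonzero, because
distinct monomials in a differential indeterminate are linearly independent
over the constants. The closed sets $\{Q_l=0\}$ cover $O$, so the union of
their interiors is dense. Intersect these unions over $i$.
\end{proof}


\section{The Fundamental Divisibility Theorem}

In this section we fix a problem of class (I) or (II), a closed-form first
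integral $C$, and a point $o\in O'$. Every smooth function is replaced by its
Taylor series at $o$ in the chart $(w,z,\mu)$. We work inside the fraction
field $\mathbb S$ of the ring of formal series. Angle brackets after a field
denote adjunction of elements together with all their derivatives.

Let $\B$ be the field generated by $z$ and all series in $w$. It is linearly
disjoint over $\R(z)$ from the fraction field of the series in $z$. Hence
replacing $\R(z)$ by $\B$ creates no new algebraic relations among series in
$z$. Put $\K=\B\langle\varphi_1,\dots,\varphi_n,L\rangle$ in case (I). In case
(II) let $\K$ be the differential field generated over $\B$ by the coefficients
of the polynomial $H$. In both cases $\mu$ is algebraically independent over
$\K$, the functions $H,\psi_a,\varphi_a$ belong to $\K[\mu]$, and $V$ has
coefficients in $\K(\mu)$. Put
\begin{equation*}
\F_0=\K(\mu),\qquad \F=\F_0\langle C\rangle .
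\end{equation*}
We shall assume the \emph{bracket condition}:
\begin{equation}\label{eq:bracket}
\text{$V$, the $\partial/\partial\mu_i$ and their iterated brackets span all
vector fields over $\mathbb S$.}
\end{equation}

We need two facts about K\"ahler differentials. For an extension of
differential fields, $\Omega^1_{\F/\F_0}$ is a module over the differential
operators with coefficients in $\F$, with $\partial(df)=d(\partial f)$
\cite{Johnson}. In characteristic zero, for fields
$\F_1\subseteq\F_2\subseteq\F_3$, the following sequence is exact:
\begin{equation}\label{eq:exact}
0\to\F_3\otimes_{\F_2}\Omega^1_{\F_2/\F_1}\to\Omega^1_{\F_3/\F_1}
\to\Omega^1_{\F_3/\F_2}\to0 .
\end{equation}

\begin{lemma}\label{le:finite}
Under \eqref{eq:bracket}, $\Omega^1_{\F/\F_0}$ has finite dimension over $\F$.
\end{lemma}

\begin{proof}
We use Gabber's theorem \cite{Gabber} in the following form. Let $\mathcal D$
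be a positively filtered ring such that $\gr\mathcal D$ is a commutative
Noetherian $\Q$-algebra, and let $I$ be a left ideal. Then $\sqrt{\gr I}$ is
closed under the Poisson bracket induced by the commutator.

Take $\mathcal D=\F[\partial_w,\partial_z,\partial_\mu]$, filtered by order,
and let $I$ be the annihilator of $dC$. Then
$\Omega^1_{\F/\F_0}=\mathcal D/I$. The coefficients of $V$ lie in $\F_0$, so
$V\,dC=d(VC)=0$. By Lemma~\ref{le:baire} the elements
$\partial_{\mu_i}^j\,dC$, $j\ge0$, are linearly dependent over $\F$. Hence
$\sqrt{\gr I}$ contains the symbols of $V$ and of each $\partial_{\mu_i}$. The
Poisson bracket of the symbols of two vector fields is the symbol of their Lie
bracket. By \eqref{eq:bracket}, $\sqrt{\gr I}$ contains the symbols of all
vector fields. Thus $\gr\mathcal D/\gr I$ has finite dimension, and so does
$\mathcal D/I$.
\end{proof}

We now construct formal high-frequency variations of the data. Introduce one
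indeterminate $\xi_j$ for each $z_j$, with all derivatives equal to zero. Embed
$\K(\xi)$ in an injective left module $\U$ over the ring
$\K(\xi)[\partial_w,\partial_z]$. Let $\M=\U((\lambda^{-1}))$ be the space of
formal series $v=\sum_{j\le j_0}v_j\lambda^j$ with $v_j\in\U$. If
$v_{j_0}\ne0$, we call $j_0$ the order of $v$ and $\lc(v)=v_{j_0}$ its leading
coefficient. We let $\partial_w$ and $\partial_z$ act on $\M$ as the commuting
operators
\begin{equation*}
\nabla_{w_j}=\partial_{w_j},\qquad \nabla_{z_j}=\lambda\xi_j+\partial_{z_j}.
\end{equation*}
One may think of $v$ as standing for $v\,e^{\lambda\xi\cdot z}$.

\begin{definition}
A \emph{variation} is a derivation $\delta:\K\to\M$ that vanishes on $\B$ and
satisfies $\delta\partial=\nabla\delta$ for each coordinate derivative.
\end{definition}

The next lemma is the reason why no assumption on the cost is needed. Once the
variation of the system is prescribed, the cost can be varied compatibly with
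all the differential relations that tie it to the system.

\begin{lemma}\label{le:var}
Let $\B\subseteq\K'\subseteq\K$ be a differential subfield. Let $c\in\K$ be
independent of $w$, and suppose that the derivatives $\partial_z^\alpha c$ are
algebraically independent over $\K'$. Then there is a variation with
$\delta\K'=0$ and $\delta c=1$.
\end{lemma}

\begin{proof}
We first show that $\M$ is an injective module over
$\mathcal A=\K[\partial_w,\partial_z]$. Filter $\mathcal A$ by the order in
$\partial_z$ alone. Then $\gr\mathcal A=\K[\xi][\partial_w]$ is Noetherian. The
ring $\K(\xi)[\partial_w,\partial_z]$ is flat as a right module over it, being
free over the localization $\K(\xi)\otimes_{\K[\xi]}\gr\mathcal A$. Hence $\U$
is injective over $\gr\mathcal A$.

Let $I$ be a left ideal of $\mathcal A$ and $\phi:I\to\M$ a homomorphism.
Choose finitely many $P_i\in I$ whose symbols generate $\gr I$. Every $P\in I$
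of order at most $j$ is a sum of terms $Q_iP_i$ of order at most $j$. So there
is an integer $\nu$ such that $\phi(P)$ has order at most $j+\nu$ for all such
$P$ and all $j$. Send the symbol of degree $j$ of $P$ to the coefficient of
$\lambda^{j+\nu}$ in $\phi(P)$. This is a well-defined $\gr\mathcal A$-linear
map $\gr I\to\U$. By injectivity it is given by action on some $v_\nu\in\U$.
The homomorphism $P\mapsto\phi(P)-P(v_\nu\lambda^\nu)$ satisfies the same bound
with $\nu-1$ in place of $\nu$. Repeating the step, we obtain $v\in\M$ with
$\phi(P)=Pv$ for all $P\in I$. By Baer's criterion, $\M$ is injective.

On the purely transcendental extension $\K_1=\K'\langle c\rangle$ of $\K'$,
define a derivation by $\delta\K'=0$ and
$\delta(\partial_z^\alpha c)=(\lambda\xi)^\alpha$. It satisfies
$\delta\partial=\nabla\delta$, and so defines an $\mathcal A$-linear map
$\K\otimes_{\K_1}\Omega^1_{\K_1/\K'}\to\M$. By \eqref{eq:exact} and injectivity
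this map extends to $\Omega^1_{\K/\K'}$. The extension is the required
variation.
\end{proof}

A variation acts on $\K[\mu]$ coefficient by coefficient. The induced variation
of the Hamiltonian at fixed phase coordinates is
\begin{equation*}
\Delta H=\delta H-\sum_{a=1}^n\varphi_a\,\delta\psi_a .
\end{equation*}
For a vector field $Z$ write $\sigma(Z)=\sum_j\xi_j\,Z(z_j)$. If
$\sigma(V)\ne0$, multiply it by an element of $\K(\mu)$ so as to obtain
\begin{equation*}
\pi=\sum_j\xi_j\,\pi_j(\mu),\qquad \pi_j\in\K[\mu]\ \text{without common factor}.
\end{equation*}

\begin{theorem}\label{th:fund}
Assume \eqref{eq:bracket}. Suppose that the vectors $\partial C/\partial p$ and
$\partial H/\partial p$ are linearly independent at $o$. Then every variation
with $\Delta H\ne0$ satisfies
\begin{equation*}
\lc(\Delta H)\in\pi\,\U[\mu] .
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: extension to $\F$.} Let
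$\M_\F=(\F\otimes_\K\U)((\lambda^{-1}))$. The operators $\nabla_w,\nabla_z$ act
on it by the Leibniz rule, and $\nabla_\mu=\partial_\mu$ acts through $\F$. For
a vector field $Z=\sum_bZ^b\partial_b$ over $\F$ write
$\nabla_Z=\sum_bZ^b\nabla_b$. Setting $\delta\mu=0$ extends $\delta$ to a
derivation $\F_0\to\M_\F$ with $\delta\partial=\nabla\delta$.

A nonzero operator in $\F[\partial_{z_1}]$ with leading term
$a\,\partial_{z_1}^j$ acts on $\M_\F$ as $a\,\xi_1^j\lambda^j$ plus terms of
lower order, and hence bijectively. So $\M_\F$ is a vector space over the skew
field of fractions of $\F[\partial_{z_1}]$. By Lemma~\ref{le:finite},
$\Omega^1_{\F/\F_0}$ is a torsion module over $\F[\partial_{z_1}]$. Apply
\eqref{eq:exact} to $\R\subseteq\F_0\subseteq\F$. It shows that $\delta$
extends to a derivation $\F\to\M_\F$ with
$\delta\partial_{z_1}=\nabla_{z_1}\delta$.

For any other coordinate derivative $\partial$, the map
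$\delta\partial-\nabla\delta$ is a derivation that vanishes on $\F_0$ and
intertwines $\partial_{z_1}$ with $\nabla_{z_1}$. It defines a homomorphism
from the torsion module $\Omega^1_{\F/\F_0}$ to the torsion-free module
$\M_\F$, so it is zero.

\emph{Step 2: the linearized equation.} Define a derivation
$\Delta:\F\to\M_\F$ by
\begin{equation*}
\Delta f=\delta f-\sum_{a=1}^n\frac{\partial f}{\partial\psi_a}\,\delta\psi_a .
\end{equation*}
It vanishes on the phase coordinates and on the series in $w$. Let $D$ be a
partial derivative in phase coordinates. Writing $D$ in the chart $(w,z,\mu)$
and using $[D,\partial/\partial\psi_a]=0$, we find
\begin{equation*}
\Delta(Df)-\nabla_D\Delta f=\sum_b(\partial_bf)\,v_b ,
\end{equation*}
with $v_b\in\M_\F$ independent of $f$. The left side vanishes when $f$ is a
phase coordinate, and the Jacobian matrix of the phase coordinates is
invertible. Hence all $v_b=0$, that is, $\Delta D=\nabla_D\Delta$.

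In phase coordinates the coefficients of the Poisson bracket are series in $w$
or real linear forms in $\psi$, so $\Delta$ annihilates them. Applying $\Delta$
to $\partial C/\partial t+\{C,H\}=0$ gives
\begin{equation}\label{eq:lin}
\nabla_V\Delta C=\nabla_W\Delta H ,\qquad W=\{\,\cdot\,,C\} .
\end{equation}

\emph{Step 3: leading coefficients.} We have $Vy_j=\partial H/\partial p_j$ and
$Wy_j=\partial C/\partial p_j$. So $\sigma(V)$ and $\sigma(W)$ are nonzero,
non-proportional linear forms in $\F[\xi]$. The space $\F\otimes_\K\U$ is a
free module over the domain $\F\otimes_\K\K(\xi)$, which is the localization of
$\F[\xi]$ at $\K[\xi]\setminus\{0\}$. Therefore \eqref{eq:lin} gives
$\Delta C\ne0$ and
\begin{equation*}
\sigma(V)\lc(\Delta C)=\sigma(W)\lc(\Delta H) .
\end{equation*}
Let $h\in\K(\xi)[\mu]$ be a component of $\lc(\Delta H)$ in a basis of $\U$
over $\K(\xi)$. For some nonzero $s\in\K[\xi]$ we have $sh\in\K[\mu,\xi]$ and
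$\sigma(W)sh\in\pi\,\F[\xi]$. The linear form $\pi$ is prime in $\F[\xi]$ and
does not divide $\sigma(W)$. It thus divides $sh$ in $\F[\xi]$, hence in
$\K(\mu)[\xi]$, and hence in $\K[\mu,\xi]$ by Gauss's lemma. So
$h\in\pi\,\K(\xi)[\mu]$, as claimed.
\end{proof}


\section{The Converse Noether Theorem and Conservation Laws}

We can now show that Proposition~\ref{pr:noether} accounts for all closed-form
conservation laws of a generic nonlinear system.

\begin{theorem}\label{th:main}
Let $n\ge m+2$ and $r\le n-m-1$. Suppose that the tuple
$(\varphi_1,\dots,\varphi_n)$ of functions of $(y,u)$ is free. Let $L(t,x,u)$
be any smooth Lagrangian, and let $C$ be a closed-form first integral of $(P)$
on an open set $O\subseteq\Z$. Then, near each point of a dense open subset of
$O$,
\begin{equation*}
C=\Psi(N_1,\dots,N_q) ,
\end{equation*}
where $\Psi$ is smooth, $0\le q\le r+1$, and $N_1,\dots,N_q$ are Noether
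integrals. For $q=0$ this means that $C$ is constant.
\end{theorem}

\begin{remark}
By Lemma~\ref{le:free} the hypothesis holds for a residual set of invariant
systems. This set does not depend on $L$, so the cost may be chosen with full
knowledge of the system. The conclusion has to be local, since a smooth $L$ may
be quasi-invariant in one region and not in another.
\end{remark}

\begin{example}[$G=\R^2$, $k\ge m+1$]
Take a free system and
\begin{equation*}
L=L_0(y,u)+g_1\varphi_{k+2}(y,u)+\beta(g_1-t) ,
\end{equation*}
with $L_0$ arbitrary and $\beta''$ nowhere zero. Equation \eqref{eq:quasi}
reads
\begin{equation*}
c_1\varphi_{k+2}+(c_1-c_0)\beta'(g_1-t)
=\frac{\partial F}{\partial t}+\langle d_xF,\varphi\rangle .
\end{equation*}
The functions $1,\varphi_1,\dots,\varphi_n$ of $u$ are linearly independent for
a dense set of $y$. Hence $d_xF=c_1\,dg_2$, and then $c_0=c_1$. Whatever $L_0$
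is, every closed-form first integral is, locally on a dense open set, a
function of $\psi_{k+2}$ and $\psi_{k+1}-H-g_2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the chart of class (I). Let $o\in O'$ be a point whose coordinate $z$ is
generic. Such points are dense in $O$.

\emph{Step 1: the bracket condition at $o$.} Differentiating $H_u=0$ along $V$
gives
\begin{equation*}
Vu=-\bigl(Q(\mu)+Q_0\bigr)^{-1}\bigl(a(\mu)+a_0\bigr) ,
\end{equation*}
where $Q_0$ and $a_0$ do not depend on $\mu$, and
\begin{equation*}
Q_{ij}(\mu)=\langle\psi^\mu,\varphi_{u_iu_j}\rangle ,\qquad
a_i(\mu)=\langle\psi^\mu,[\varphi,\varphi_{u_i}]\rangle .
\end{equation*}
Here $\psi^\mu$ is the covector with last components $\mu$ that annihilates all
$\varphi_{u_i}$, and the brackets are taken with $u$ fixed. Both $Q$ and $a$
are linear in $\mu$, and neither involves $L$.

Put $v=-Q^{-1}a$. Then $\det Q$ and
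$\det(\partial_{\mu_1}^jv_i)_{1\le i,j\le m}$ are rational functions of $\mu$
and of the $2$-jet of $\varphi$. To see that they are not identically zero,
choose a jet with $\varphi_1=1$, with $\varphi_{u_i}=E_i$, and with second
derivatives in $u$ such that
$Q=\operatorname{diag}(\mu_1+\mu_2,\dots,\mu_1+m\mu_2)$. This is possible
because $n-m\ge2$. The mixed derivatives
$\partial_{y_1}\partial_{u_i}\varphi_a$ can still be chosen so that
$a_i=-\mu_2$. Then $v_i=\mu_2/(\mu_1+i\mu_2)$ for $i=1,\dots,m$, and the second
determinant is a nonzero multiple of a Vandermonde determinant.

By Lemma~\ref{le:free} both determinants are nonzero for our system. Replace
$\mu$ by $\mu/\varepsilon$ and expand in $\varepsilon$:
\begin{equation*}
(\partial_{\mu_1}^jVu_i)(\mu/\varepsilon)
=\varepsilon^j\bigl(\partial_{\mu_1}^jv_i(\mu)+O(\varepsilon)\bigr).
\end{equation*}
Consequently, for every $L$,
\begin{equation}\label{eq:det}
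\det\bigl(\partial_{\mu_1}^jVu_i\bigr)_{1\le i,j\le m}\ne0
\quad\text{in }\K(\mu) .
\end{equation}

The $t$- and $x$-components of $V$ do not depend on $\mu$. By \eqref{eq:det},
the span of the fields $\partial_{\mu_i}$ and $(\ad\partial_{\mu_1})^jV$,
$1\le j\le m$, contains all $\partial_{u_i}$. The span in \eqref{eq:bracket} is
closed under brackets, so it also contains $\partial_t+\varphi$ and
$\partial_{u_1}^j\varphi$ for $1\le j\le n$. The last $n$ fields are
independent by freeness. This proves \eqref{eq:bracket}.

\emph{Step 2: dependence on $p$.} We claim that
\begin{equation}\label{eq:wedge}
\frac{\partial C}{\partial p}\wedge\frac{\partial H}{\partial p}=0
\quad\text{on }O .
\end{equation}
By continuity it is enough to prove this at $o$. Suppose it fails there. For
$j=1,2$, Lemma~\ref{le:var} gives a variation with $\delta\varphi_{m+j}=1$ and
$\delta\varphi_a=0$ for $a\ne m+j$. Since $H=\sum_a\psi_a\varphi_a-L$,
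\begin{equation*}
\Delta H=\sum_a\psi_a\,\delta\varphi_a-\delta L=\mu_j-\delta L .
\end{equation*}
The element $\delta L\in\M$ does not involve $\mu$. Whatever its order,
$\lc(\Delta H)$ is a nonzero element of $\U[\mu_j]$. By Theorem~\ref{th:fund}
it is divisible by $\pi$, so $\pi$ involves no component of $\mu$ other than
$\mu_j$. This holds for both values of $j$, and hence $\pi$ does not depend on
$\mu$. But the ratio of two coefficients of $\pi$ is
$Vu_1/Vy_1=Vu_1/\varphi_1$, which depends on $\mu$ by \eqref{eq:det}. This
contradiction proves \eqref{eq:wedge}.

\emph{Step 3: conservation for arbitrary controls.} We return to smooth
functions. Since $k\ge m+1$, the $y$-components of
$\varphi,\varphi_{u_1},\dots,\varphi_{u_m}$ are linearly independent on a dense
open set. We work near a point of this set. For fixed $x$, the functions
$J_1,\dots,J_r$ are independent linear forms in $\psi_{k+1},\dots,\psi_n$. Also
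$\partial J_0/\partial p\ne0$. Hence \eqref{eq:wedge} gives locally
\begin{equation}\label{eq:Phi}
C=\Phi(t,x,J),\qquad J=(J_0,\dots,J_r) .
\end{equation}
By \eqref{eq:VJ}, the equation $VC=0$ becomes
\begin{equation}\label{eq:Zu}
Z_u\Phi=0,\qquad
Z_u=\frac{\partial}{\partial t}+\varphi(x,u)
+\sum_{a=0}^r(X_aL)(t,x,u)\frac{\partial}{\partial J_a} .
\end{equation}
For fixed $(t,x,u)$, the covector $\psi$ ranges over an open subset of a
translate of the annihilator of $\varphi_{u_1},\dots,\varphi_{u_m}$. The
vectors $\varphi,\varphi_{u_1},\dots,\varphi_{u_m},X_1,\dots,X_r$ are
independent, so $J_0,\dots,J_r$ are independent affine functions there. Thus
$(t,x,u,J)$ is a submersion on $\Z$. It follows that \eqref{eq:Zu} holds for
all $(t,x,J)$ in a product neighbourhood and all $u$ in a fixed open set.

\emph{Step 4: quasi-invariance.} Let $\mathcal E$ be the distribution spanned
by these $Z_u$ and their iterated brackets. All these fields have coefficients
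independent of $J$. For $(t,x)$ in a dense open set, $\mathcal E$ has locally
constant rank and is involutive. On a smaller dense open set it also projects
onto the tangent space of $(t,x)$, because the $\partial_{u_1}^j\varphi$,
$1\le j\le n$, are independent.

Let $\mathfrak k(t,x)\subseteq\R^{r+1}$ be the kernel of this projection. If
$v=\sum_av_a(t,x)\,\partial/\partial J_a$ is a section of $\mathfrak k$, then
so is $[Z_u,v]=\sum_a(Z_uv_a)\,\partial/\partial J_a$. Thus the sections of
$\mathfrak k$ are stable under differentiation in $t$ and $x$, and
$\mathfrak k$ is locally constant.

Choose a basis $(c_{ia})$, $i=1,\dots,q$, of its annihilator. The annihilator
of $\mathcal E$ is spanned by forms
\begin{equation*}
\theta_i=\sum_{a=0}^rc_{ia}\,dJ_a-\beta_i ,
\end{equation*}
where the $\beta_i$ are one-forms in $(t,x)$. By involutivity,
$d\theta_i=-d\beta_i$ vanishes on $\mathcal E$. Hence $d\beta_i=0$, and locally
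$\beta_i=dF_i$. The equation $\theta_i(Z_u)=0$ is exactly \eqref{eq:quasi}. So
$N_i=\sum_ac_{ia}J_a-F_i$ is a Noether integral, with $dN_i=\theta_i$. Finally
$d\Phi$ annihilates $\mathcal E$, so $\Phi$ is locally a function of
$N_1,\dots,N_q$.
\end{proof}

A control-affine system is never free as a function of $(y,u)$, and it needs a
separate theorem. We say that it is \emph{free with drift} if the components of
$f_0,\dots,f_m$ form a free tuple of functions of $y$. We say that it is
\emph{free without drift} if $f_0=0$ and the components of $f_1,\dots,f_m$ form
a free tuple. Put
\begin{equation*}
d=(m+1)(n-m)\ \text{ with drift},\qquad d=m(n-m)\ \text{ without drift}.
\end{equation*}

\begin{theorem}\label{th:affine}
Let the control-affine system be free, with or without drift. Assume that $d>n$
and $k\ge\max(m,2)$. Then, for every cost of the form \eqref{eq:affine}, each
closed-form first integral $C(t,x,\psi)$ is a function of $H,J_1,\dots,J_r$
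near each point of a dense open subset of its domain.
\end{theorem}

\begin{remark}
With drift, $d>n$ means $n\ge m+2$. Without drift it means $2\le m\le n-2$ and
$n\ge5$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:affine}]
We use the chart of class (II), at a point $o\in O'$ with $y$ generic. Put
$f_*=f_0$ if there is drift, and $f_*=f_2$ otherwise.

\emph{Step 1: the bracket condition.} Component $a$ of $(\ad f_*)^jf_1$ equals
$f_{*1}^{\,j}\,\partial_{y_1}^jf_{1a}$ plus terms that contain no
$\partial_{y_1}^if_{1b}$ with $i\ge j$. So the determinant of these fields,
$0\le j<n$, is a nonzero differential polynomial. By freeness,
$\partial_t+f_0,f_1,\dots,f_m$ are bracket generating in $(t,x)$, both over
$\mathbb S$ and on a dense open set. Modulo the fields $\partial_{\psi_a}$, the
brackets $[\partial_{\psi_a},V]$ span $f_1,\dots,f_m$. This gives
\eqref{eq:bracket}.

Moreover, $\varphi_1$ and $\varphi_2$ are nonconstant, non-proportional affine
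functions of $\psi$. We may therefore take $\pi=\sum_{j\le k}\xi_j\varphi_j$,
which has degree one in $\psi$.

\emph{Step 2: an upper bound.} Suppose that $\partial C/\partial p$ and
$\partial H/\partial p$ are independent at $o$. Write
$H=\sum_{|\alpha|\le2}h_\alpha(y)\psi^\alpha$. We claim that the series
$h_\alpha$ have differential transcendence degree at most $n+1$ over $\R$.

The multiples of $\pi$ of degree at most two in $\psi$ form a space of
dimension $n+1$ over $\K(\xi)$. Choose a set $I$ of $n+1$ multi-indices such
that an element of this space is determined by its coefficients with indices in
$I$. If the claim failed, some $h_\alpha$ would be differentially
transcendental over $\R\langle h_\beta:\beta\in I\rangle$. Lemma~\ref{le:var}
would then give a variation with $\delta h_\alpha=1$ and $\delta h_\beta=0$ for
$\beta\in I$. Here $\Delta H=\delta H\ne0$. By Theorem~\ref{th:fund} its
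leading coefficient would be a nonzero multiple of $\pi$, of degree at most
two, whose coefficients with indices in $I$ all vanish. This is impossible.

\emph{Step 3: a contradiction.} Let $f$ be the $n\times m$ matrix with columns
$f_1,\dots,f_m$. Then
\begin{equation*}
H=\tfrac12\psi^TA\psi+e^T\psi+h_0 ,\qquad A=fR^{-1}f^T,\qquad e=f_0-fR^{-1}\ell .
\end{equation*}
Mark the first $m$ rows by a prime and the others by a double prime, and split
$A$ into blocks accordingly. The quantities
\begin{equation*}
\Lambda=f''(f')^{-1}=A_{21}A_{11}^{-1},\qquad
b=f_0''-\Lambda f_0'=e''-\Lambda e'
\end{equation*}
depend only on the system, and they lie in the field generated by the
$h_\alpha$. The entries of $\Lambda$, together with those of $b$ if there is
drift, are $d$ differentially independent series. Indeed, they replace the same
number of components of a free tuple by an invertible rational substitution.

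By Example~\ref{ex:free} there is a smooth function $S(y)$ whose series is
differentially transcendental over the differential field generated by
$f_0,f,R,\ell,\ell_0$. Replace $L$ by $L+\langle dS,\varphi\rangle$, which is
again of the form \eqref{eq:affine}. The new Hamiltonian is $H(y,\psi-dS)$, and
$C(t,x,\psi-dS)$ is a first integral for it. The identities of
Lemma~\ref{le:baire} and the independence assumed in Step~2 hold at the
translated point. So the bound of Step~2 applies to the new Hamiltonian.

Its vector of linear coefficients is $e-A\,dS$. Since $A_{11}$ is invertible
and $k\ge m$, some component of this vector involves the derivatives of $S$.
That component is differentially transcendental over the old data. Together
with $\Lambda$ and $b$ it gives $d+1$ independent elements. Thus $d+1\le n+1$,
contrary to hypothesis. We conclude that \eqref{eq:wedge} holds on $O$.

\emph{Step 4: conclusion.} Work on the dense open set where the system is
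bracket generating, the $y$-components of $f_1,\dots,f_m$ are independent, so
are those of $f_1$ and $f_*$, and $\partial H/\partial p\ne0$. As in
\eqref{eq:Phi}, $C=\Phi(t,x,J)$ locally. Now $VJ=0$. Fix $(t,x,J)$ and consider
\begin{equation*}
\chi=\frac{\partial\Phi}{\partial t}
+\Bigl\langle d_x\Phi,\,f_0+\sum_iu_if_i\Bigr\rangle .
\end{equation*}
The control $u$ is a surjective affine function of $p$. So $\chi$ is affine in
$p$, and it vanishes on an open piece of the hypersurface $H=-J_0$ in
$p$-space.

Suppose that $\chi\not\equiv0$. Then $\chi$ divides $H+J_0$ as a polynomial in
$p$. The quadratic part of $H$ in $p$ is positive semidefinite of rank $m$, so
$m=1$ and there is drift. On the hyperplane $\chi=0$, the vector
$\partial H/\partial p$ is parallel to $\partial\chi/\partial p$, and hence to
the $y$-component of $f_1$. But it equals the $y$-component of $f_0+uf_1$. This
contradicts the independence assumed above.

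Thus $\chi\equiv0$, and $\Phi(\cdot,\cdot,J)$ is annihilated by
$\partial_t+f_0,f_1,\dots,f_m$. These fields are bracket generating, so $\Phi$
does not depend on $(t,x)$.
\end{proof}


\section{Illustrative Examples}

The first example applies Theorem~\ref{th:affine} with trivial group to
sub-Riemannian geometry.

\begin{example}[$2\le m\le n-2$, $n\ge5$]
Let a distribution of rank $m$ on an open subset of $\R^n$ be spanned by a
frame whose components form a free tuple. Frames of this kind are residual, and
Example~\ref{ex:free} gives explicit analytic ones. Take \emph{any} smooth
sub-Riemannian metric on this distribution, over any open subset. Every first
integral of its normal geodesic flow that is polynomial, rational, algebraic or
elementary in the momenta is functionally dependent on the Hamiltonian. In
particular, none of these metrics is Liouville integrable by such integrals.
\end{example}

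The next two examples show that, for trivial $G$, the conditions on $m$ and $n$
cannot be improved.

\begin{example}[$r=0$, $n\ge2$, $d\le n$]
In these dimensions a free control-affine system has a normal form near each
point of a dense open set. If $m=n$ it is feedback equivalent to $\dot x=u$. If
$m=1$ and there is no drift, the field $f_1$ can be straightened. If $m=n-1$,
the system is $\omega(\dot x)=1$ or $\omega(\dot x)=0$ for a one-form $\omega$,
and Darboux's theorem applies. The remaining case is the Engel distribution
(see \cite{Montgomery}).

Each normal form has a coordinate that does not occur in the equations. In the
case of a straightened field, choose it transverse to the field. Write the
system in a frame invariant under translation of that coordinate, and take the
sum of the squares of the new controls as cost. The conjugate momentum is then
a first integral independent of $H$. So Theorem~\ref{th:affine} fails whenever
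$d\le n$.
\end{example}

\begin{example}[$r=0$, $n=m+1$]
Take a free nonlinear system with $L=1$. There is a single variable $\mu$, and
$Vu=-Q(\mu)^{-1}a(\mu)$ is homogeneous of degree zero in it. So $V$ projects to
the space of $(t,x,u)$. The projected field has $n+m$ independent local first
integrals. They do not depend on $\mu$, and hence have closed form. The
conclusion of Theorem~\ref{th:main} would allow at most one.
\end{example}

Smooth first integrals always exist locally, so a restriction such as
Definition~\ref{d:closed} is necessary. The last example shows what our results
say about the most familiar of them.

\begin{example}[The shooting map]
Under the hypotheses of Theorem~\ref{th:main}, let $C(t,x,\psi)$ be the value
of $y_1$ at a fixed time $t_0$ on the regular extremal through $(t,x,\psi)$.
This is a first integral, and
\begin{equation*}
\frac{\partial C}{\partial p}
=(t-t_0)\,\varphi^y_u\,H_{uu}^{-1}\Bigl(\frac{\partial\varphi_1}{\partial u}\Bigr)^T
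+O\bigl((t-t_0)^2\bigr) ,
\end{equation*}
where $\varphi^y=(\varphi_1,\dots,\varphi_k)=\partial H/\partial p$. Consider a
point of $\Z$ with $t=t_0$ and $z$ generic. There the coefficient of $t-t_0$ is
independent of $\varphi^y$, so \eqref{eq:wedge} fails at all nearby points with
$t\ne t_0$. Hence, for every smooth cost, the shooting map fails to be
differentially algebraic in the multipliers on every open set of such points.
\end{example}


\begin{thebibliography}{99}

\bibitem{Anco} S.~C. Anco, A hybrid Lagrangian-Hamiltonian framework and its
application to conserved integrals and symmetry groups, arXiv:2603.03487.

\bibitem{DF} M.~DeVilbiss and J.~Freitag, Generic differential equations are
strongly minimal, arXiv:2106.02627.

\bibitem{Gabber} O.~Gabber, The integrability of the characteristic variety,
\emph{Amer. J. Math.} 103 (1981), 445--468.

\bibitem{JMZ} F.~Jean, S.~Maslovskaya and I.~Zelenko, On projective and affine
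equivalence of sub-Riemannian metrics, \emph{Geom. Dedicata} 203 (2019),
279--319; arXiv:1801.04257.

\bibitem{Johnson} J.~Johnson, K\"ahler differentials and differential algebra,
\emph{Ann. of Math.} 89 (1969), 92--98.

\bibitem{Kolchin} E.~R. Kolchin, \emph{Differential Algebra and Algebraic
Groups}, Academic Press, 1973.

\bibitem{Kozlov} V.~V. Kozlov, \emph{Symmetries, Topology and Resonances in
Hamiltonian Mechanics}, Springer, 1996.

\bibitem{KM} B.~Kruglikov and V.~S. Matveev, The geodesic flow of a generic
metric does not admit nontrivial integrals polynomial in momenta,
\emph{Nonlinearity} 29 (2016), 1755--1768.

\bibitem{KVL} B.~Kruglikov, A.~Vollmer and G.~Lukes-Gerakopoulos, On
integrability of certain rank 2 sub-Riemannian structures, \emph{Regul. Chaotic
Dyn.} 22 (2017), 502--519; arXiv:1507.03082.

\bibitem{LSZ} S.~L. Lyakhovich, S.~B. Sayapin and I.~A. Zubareva, Noether's
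theorem for the conditional principle of least action, arXiv:2602.06059.

\bibitem{Malgrange} B.~Malgrange, La vari\'et\'e caract\'eristique d'un
syst\`eme diff\'erentiel analytique, \emph{Ann. Inst. Fourier} 50 (2000),
491--518.

\bibitem{Montgomery} R.~Montgomery, \emph{A Tour of Subriemannian Geometries,
Their Geodesics and Applications}, Amer. Math. Soc., 2002.

\bibitem{Noether} E.~Noether, Invariante Variationsprobleme, \emph{Nachr. Ges.
Wiss. G\"ottingen, Math.-Phys. Kl.} (1918), 235--257.

\bibitem{Olver} P.~J. Olver, \emph{Applications of Lie Groups to Differential
Equations}, 2nd ed., Springer, 1993.

\bibitem{PMP} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze and E.~F.
Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience,
1962.

\bibitem{vdS} A.~J. van der Schaft, Symmetries and conservation laws for
Hamiltonian systems with inputs and outputs: a generalization of Noether's
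theorem, \emph{Systems Control Lett.} 1 (1981), 108--115.

\bibitem{Sussmann} H.~J. Sussmann, Symmetries and integrals of motion in
optimal control, \emph{Banach Center Publ.} 32 (1995), 379--393.

\bibitem{Torres} D.~F.~M. Torres, Quasi-invariant optimal control problems,
\emph{Port. Math.} 61 (2004), 97--114.

\end{thebibliography}

\end{document}
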